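\documentclass[11pt,journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,enumerate,fullpage}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\Csh}{\mathsf{C}_{\mathsf{Sh}}}
\newcommand{\CI}{\mathsf{C}_{\mathsf{I}}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\one}{\mathbf{1}}

\begin{document}
\title{On the Interactive Capacity of Protocols\\ with a Growing Number of States}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Ben-Yishai, Kim, Oshman and Shayevitz showed that the Shannon capacity of a binary-input memoryless channel is achievable for all alternating two-state protocols, and for almost all protocols with a fixed number of states whose state-advance function is ``coinciding''. This paper removes the coincidence assumption and lets the number of states grow with the length $n$. For every state-advance function with $n^{o(1)}$ states, even a time-varying one, almost all protocols can be simulated at the Shannon capacity. For time-varying functions and coding schemes with a predetermined order of speakers, this threshold is exact: on every such channel of capacity strictly between zero and one, the statement fails with $n^{\alpha}$ states for every $\alpha>0$. For time-invariant functions it fails with $n^{1+\alpha}$ states. The two-state theorem is also extended to all protocols whose time-invariant state diagram has $o(n)$ states and at most two states in each strongly connected component.
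\end{abstract}

\section{Introduction}
A sender who holds her entire message in advance can protect it with one long codeword, and this is what makes the Shannon capacity attainable. In interactive communication, nobody holds the message in advance. Picture Alice and Bob tracing a route through a maze whose map they share. Alice alone can read the signposts at odd steps, and Bob alone at even steps. The directions they call out form the \emph{transcript}. Over a noisy channel they would like to encode many directions together, but neither knows which signpost to read until the other has spoken.

If the parties could tell where the route will be at several future times, they could trace several stretches of it side by side and use block codes. Ben-Yishai, Kim, Oshman and Shayevitz~\cite{BKOS} developed this idea for \emph{finite-state protocols}, in which the position in the maze takes one of $M$ values and the map is called the \emph{state-advance function}. They proved that the Shannon capacity is achievable for every protocol when $M=2$. For general fixed $M$, they proved that it is achievable for almost all protocols, provided that the private transmission functions come from a ``useful'' set and that the state-advance function is ``coinciding'', meaning that any two states can be steered to a common state in the same number of steps.

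In this work we determine how much memory such a theorem can tolerate. We show that no assumption on the state-advance function is needed, that it may vary with time, and that $M$ may be as large as $n^{o(1)}$ for protocols of length $n$ (Theorem~\ref{thm:main}). This holds for unrestricted transmission functions, and for all sets that are useful in a quantitative sense. Conversely, for every $\alpha>0$ we construct a time-varying state-advance function with $n^\alpha$ states for which no coding scheme approaches capacity on almost all protocols (Theorem~\ref{thm:converse}). The converse assumes a predetermined order of speakers, as in~\cite{BKOS}, and applies to every binary-input memoryless channel that is neither useless nor noiseless. Thus $o(\log n)$ bits of memory is the exact threshold when time variation is allowed.

We also extend the worst-case result of~\cite{BKOS} to time-invariant diagrams with $o(n)$ states, at most two in each strongly connected component (Theorem~\ref{thm:worst}). This covers the three-state example on which both methods of~\cite{BKOS} fail.

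Sections~\ref{sec:problem} and~\ref{sec:fs} set up the problem, and Section~\ref{sec:basic} describes the ingredients shared by the coding schemes. The three theorems are proved in Sections~\ref{sec:worst}, \ref{sec:main} and~\ref{sec:converse}. Section~\ref{sec:end} discusses what remains open.

\section{The Interactive Communication Problem}\label{sec:problem}
We use the model of~\cite{BKOS}. A protocol of length $n$ generates transcript bits $\tau_1,\dots,\tau_n$. Alice computes the odd bits and Bob the even bits, each by applying a private function to the past. The parties are connected in both directions by a memoryless channel $P_{Y|X}$ with binary input, arbitrary output alphabet and Shannon capacity $\Csh>0$.

A coding scheme uses the channel $N$ times. The sender of each use is fixed in advance, independently of the private functions. Each input is a function of the sender's private functions and of what the sender has received. The scheme errs if either party's final estimate of the transcript is wrong. For a sequence $\boldsymbol\Pi=\{\Pi_n\}$ of families of protocols, a rate $R$ is \emph{achievable} if there are schemes with $n/N\ge R$ for all large $n$ whose maximal error probability over $\Pi_n$ tends to zero. The supremum of these rates is the interactive capacity $\CI(\boldsymbol\Pi,P_{Y|X})$.

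Rates and $\Csh$ are in bits, and $\log$ is to base two. All other information quantities are in nats, including the binary entropy $h$ and the binary divergence $d(\cdot\|\cdot)$.

\subsection{Background}
Schulman~\cite{Sch92,Sch96} proved that general protocols can be simulated at a positive rate. Explicit fractions of the Shannon capacity were obtained in~\cite{BKOrS} for symmetric channels and improved in~\cite{AM} for erasure channels. Kol and Raz~\cite{KR} and Haeupler~\cite{Hae} studied the limit of low noise. The upper bounds of~\cite{KR} and of Efremenko, Kol, Paramonov and Saxena~\cite{EKPS} use protocols that do not alternate bit by bit. Haeupler and Velingker~\cite{HV} showed that long messages reduce the rate loss to the order of the one-way loss. First-order Markovian protocols were shown to achieve capacity in~\cite{BSK}.

The closest work is~\cite{BKOS}, from which we take vertical simulation, the two-state lookahead, and the use of merging trajectories to find future states. The last of these resembles coupling from the past~\cite{PW}. It requires all trajectories to merge, which need not happen for a general state-advance function. We prove instead that at a suitable time scale, one well-chosen trajectory merges with the true one. This is a finite-time statement in the spirit of the decomposition--separation theorem of Blackwell, Cohn and Sonin (see~\cite{SZ}), which we do not use. Other borrowed techniques are credited where they appear.

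\section{Finite-State Protocols}\label{sec:fs}
\begin{definition}
An $M$-state protocol has a state space $S$ of size $M\ge2$ and generates its transcript by
\[
\tau_i=\psi_i(s_{i-1}),\qquad s_i=\eta_i(s_{i-1},\tau_i).
\]
The initial state $s_0$ and the state-advance function $\eta=(\eta_1,\dots,\eta_n)$ are public. The transmission function $\psi_i:S\to\{0,1\}$ is private to Alice for odd $i$ and to Bob for even $i$. We call $\eta$ time-invariant if $\eta_i$ does not depend on $i$.
\end{definition}
Both $M$ and $\eta$ may depend on $n$. The setting of~\cite{BKOS} is that of one fixed time-invariant $\eta$.

\begin{definition}
A set $\F$ of functions $S\to\{0,1\}$ is $\gamma$-useful if, for $\psi$ uniform on $\F$ and all $s\ne s'$, the pair $(\psi(s),\psi(s'))$ takes each of its four values with probability at least $\gamma>0$. It is balanced if every $\psi(s)$ is a uniform bit.
\end{definition}
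The set of all functions is balanced and $\frac14$-useful. A set that is useful in the sense of~\cite{BKOS} is $1/|\F|$-useful. We write $\Pi_n(\eta,\F)$ for the $|\F|^n$ protocols with state-advance function $\eta$ and transmission functions in $\F$, and $\Pi_n(\eta)$ when all functions are allowed. Subfamilies $\mathcal A_n\subseteq\Pi_n$ contain \emph{almost all} protocols if $|\mathcal A_n|/|\Pi_n|\to1$.

\section{Basic Concepts of the Coding Schemes}\label{sec:basic}
\subsection{Vertical Simulation with Few Rows}
Cut a segment of the protocol into $K$ consecutive \emph{rows} of equal even length. Given an initial state for each row, the parties can advance all rows together using messages of $K$ bits. This is the vertical simulation of~\cite{BKOS}, where $K=\sqrt n$. Our $K$ may grow arbitrarily slowly, so some messages will be decoded incorrectly. The next lemma shows that this costs no rate.

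\begin{lemma}\label{lem:long}
Let $K\to\infty$ and $K=o(n)$. For each $n$, consider a deterministic noiseless procedure in which the parties take turns sending $K$-bit messages, $(1+o(1))n$ bits in all. For every $0<R<\Csh$ and large $n$, it can be simulated with at most $n/R$ channel uses, with an error probability that vanishes uniformly over the inputs.
\end{lemma}
This is a standard combination of block codes with interactive coding; compare~\cite[Sec.~4.2]{HV}. Appendix~\ref{app:long} proves the version we need.

\subsection{Speculative State Lookahead}
Both of our noiseless procedures treat the segments in order, so the true state at the start of the current segment is known. The parties choose tentative initial states for the rows, simulate the rows, and test the result. If the test fails, they \emph{rerun} the segment with one transcript bit per message, at a cost of $K$ bits per position. Positions outside the segments are handled in the same slow way. The output is always correct, and it remains only to bound the number of bits.

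\section{Achieving Shannon Capacity with Two States per Component}\label{sec:worst}
The state diagram of a time-invariant $\eta$ has edges from $s$ to $\eta(s,0)$ and $\eta(s,1)$.

\begin{theorem}\label{thm:worst}
For each $n$, let $\eta$ be time-invariant with $M=o(n)$ states, and suppose that each strongly connected component of its diagram has at most two states. Then $\CI(\{\Pi_n(\eta)\},P_{Y|X})=\Csh$.
\end{theorem}
\begin{proof}
Choose an even $K\to\infty$ with $K^3M=o(n)$, and use segments of $K$ rows of length $K$. At the start of a segment, replace every edge leaving the current component by a self-loop. This gives a protocol with at most two states, in which each map $s\mapsto\eta(s,\psi_i(s))$ is a constant, the identity or a swap.

We apply the lookahead of~\cite{BKOS} to this protocol. For each row, each party announces the position and value of its last constant map, if any. Each then announces the parity of its swaps after the later of these positions, or in the whole row if there is no constant map. These $O(\log K)$ messages determine the initial states of all rows, and $K$ further messages simulate the rows.

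The resulting transcript is correct unless it uses a replaced edge. Both parties can check this, and they rerun the segment if it does. In that case the true trajectory has left the component, which happens fewer than $M$ times. Every protocol therefore needs at most
\[
n\bigl(1+O(K^{-1}\log K)\bigr)+O(MK^3)=(1+o(1))n
\]
bits, and Lemma~\ref{lem:long} applies. The bound $\CI\le\Csh$ is the usual one, and is derived in~\eqref{eq:budget} below.
\end{proof}
The disjointness protocol of~\cite[Example~2]{BKOS} has components $\{0,1\}$ and $\{2\}$, so it can be simulated at capacity.

\section{Achieving Shannon Capacity with $n^{o(1)}$ States}\label{sec:main}
We now drop all assumptions on the state-advance function.

\begin{theorem}\label{thm:main}
For each $n$, let $\eta$ be any state-advance function with $M$ states and let $\F$ be $\gamma$-useful, where
\[
\zeta\triangleq\frac{\ln M}{\gamma^2\ln n}\to0 .
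\]
Then there are subfamilies $\mathcal A_n\subseteq\Pi_n(\eta,\F)$, containing almost all protocols, with
\[
\CI(\{\mathcal A_n\},P_{Y|X})\ge\Csh .
\]
Equality holds if the sets $\F$ are balanced.
\end{theorem}
For fixed $M$ and $\F$, this is the achievability statement of~\cite[Theorem~2]{BKOS} without the coincidence assumption. For constant $\gamma$, the condition is $M=n^{o(1)}$.

\subsection{A Shadow Trajectory}
Draw the $\psi_i$ independently and uniformly from $\F$. For the analysis only, define a \emph{shadow} by $s'_0=s_0$ and $s'_i=\eta_i(s'_{i-1},\tau'_i)$. If $s'_{i-1}\ne s_{i-1}$, put $\tau'_i=\psi_i(s'_{i-1})$. Otherwise, generate $\tau'_i$ from $\tau_i$ with fresh randomness, so that $(0,1)$ and $(1,0)$ each have probability $\gamma$. This is possible because $\Pr(\psi_i(s)=1)\in[2\gamma,1-2\gamma]$. Given the joint past:
\begin{enumerate}[(P1)]
\item each value of $(\tau_i,\tau'_i)$ has probability at least $\gamma$;
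\item $\tau_i$ has the law of $\psi_i(s_{i-1})$, and $\tau'_i$ has the law of $\psi_i(s'_{i-1})$.
\end{enumerate}
We say that the trajectories \emph{meet} in an interval $I$ if $s_i=s'_i$ for some $i\in I$, and put
\[
\mu(I)=\Pr(\text{they meet in }I\mid\tau^n),\qquad g(I)=\E[-\ln\mu(I)] .
\]
By (P1), $\mu(I)>0$. By (P2), $\mu(I)$ depends only on the transcript up to the end of $I$. The function $g$ is nonnegative and does not increase when $I$ is enlarged.

The first lemma bounds $g$. Its proof adapts the entropic form of reverse hypercontractivity~\cite{MOS,Kam}.

\begin{lemma}\label{lem:g}
For every nonempty interval $I$, $g(I)\le(4/\gamma)\ln M$.
\end{lemma}
\begin{proof}
Let $P$ be a law on $\{0,1\}^2$ with all probabilities at least $\gamma$ and with means $p,p'$. Given $q,q'$, changing each coordinate by a maximal coupling gives a law $Q$ with means $q,q'$ at total variation distance at most $|q-p|+|q'-p'|$ from $P$. The $\chi^2$ bound and Pinsker's inequality give
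\begin{equation}\label{eq:step}
D(Q\|P)\le\frac2\gamma\bigl(|q-p|+|q'-p'|\bigr)^2\le\frac2\gamma\bigl(d(q\|p)+d(q'\|p')\bigr).
\end{equation}

Now fix $i\in I$ and a state $s$ with $p_s=\Pr(s_i=s)>0$. Let $P$ be the law of $(\tau^i,\tau'^i)$, and let $P_s$ be the law of $\tau^i$ given $s_i=s$. Couple two copies of $P_s$ bit by bit, using~\eqref{eq:step} at each joint history. By (P1), (P2) and the chain rule, the resulting law $Q$ satisfies $D(Q\|P)\le(4/\gamma)\ln(1/p_s)$. Since $s'_i=s$ under $Q$,
\[
D(Q\|P)\ge\E_{P_s}D\bigl(Q(\cdot|\tau^i)\,\|\,P(\cdot|\tau^i)\bigr)\ge\E_{P_s}\bigl[-\ln P(s'_i=s\mid\tau^i)\bigr].
\]
Averaging over $s$ with weights $p_s$ yields $g(I)\le g(\{i\})\le(4/\gamma)H(s_i)$.
\end{proof}

The second lemma says that future states can be found wherever $g$ is nearly constant.

\begin{lemma}\label{lem:guess}
Let $I_0=(u,a]$ and $I_1=(v,v+L]$ be nonempty subintervals of $U$, with $a\le v$. There is a guess $\hat s=\hat s(s_a)$ such that the trajectory started from $\hat s$ at time $v$ is in state $s_{v+L}$ at time $v+L$, except with probability at most
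\[
\frac{g(I_0)+g(I_1)-2g(U)}{2\gamma}.
\]
\end{lemma}
\begin{proof}
Define a law $\tilde P$ by the density $\one\{\text{meeting in }I_0\}/\mu(I_0)$. It preserves the law of $\tau^n$. The density is a function of $(\tau^a,\tau'^a)$, so the evolution after time $a$, given this history, is also unchanged.

Given $\tau^n$, conditioning on a meeting in $I_0$ and conditioning on a meeting in $U$ give laws at total variation distance $1-\mu(I_0)/\mu(U)$. Under the second law, there is no meeting in $I_1$ with probability $1-\mu(I_1)/\mu(U)$. Let $\Phi:S\to S$ be the random map that advances a state through $I_1$. A meeting in $I_1$ implies $\Phi(s_v)=\Phi(s'_v)$. Using $1-x\le-\ln x$, we obtain
\begin{equation}\label{eq:miss}
\tilde P\bigl(\Phi(s_v)\ne\Phi(s'_v)\bigr)\le g(I_0)+g(I_1)-2g(U).
\end{equation}

The parties cannot compute $s'_v$. We replace it by an independent sample, using a martingale version of the tensorization of maximal correlation~\cite{Wit}. Condition on $(\tau^a,\tau'^a)$ and on $\Phi$, which is independent of the joint history up to time $v$. Let $f,f'\in\mathbb R^S$ be the unit vectors indexed by $\Phi(s_v)$ and $\Phi(s'_v)$. By (P2), their Doob martingales for the joint history have increments $w(\tau_i-p)$ and $w'(\tau'_i-p')$, where the vectors $w,w'$ and the means $p,p'$ are determined by the past.

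Given the past, (P1) implies $\E\,\mathrm{Var}(\tau_i\mid\tau'_i)\ge\gamma$, because $xy/(x+y)\ge\gamma/2$ for $x,y\ge\gamma$. Hence
\[
\E\|w(\tau_i-p)-w'(\tau'_i-p')\|^2\ge\gamma\|w\|^2\ge4\gamma\,\E\|w(\tau_i-p)\|^2 .
\]
Summing over $a<i\le v$ gives
\[
2\Pr\bigl(\Phi(s_v)\ne\Phi(s'_v)\bigr)=\E\|f-f'\|^2\ge4\gamma\bigl(1-\|\E f\|^2\bigr)=4\gamma\Pr\bigl(\Phi(s_v)\ne\Phi(s'')\bigr),
\]
where $s''$ is an independent sample from the law of $s_v$ given $s_a$. Average under $\tilde P$ and apply~\eqref{eq:miss}. Finally, for each value of $s_a$, let $\hat s$ be the best value of $s''$.
\end{proof}

\subsection{Choosing the Time Scale}
\begin{proof}[Proof of Theorem~\ref{thm:main}]
Put $K=\lceil\zeta^{-1/6}\rceil$ and $J=\lfloor\ln n/(4\ln K)\rfloor$. Then $K\to\infty$ and $K=O((\ln n)^{1/6})$. For $0\le\ell\le J$, let $L_\ell=2K^{2\ell}\le2\sqrt n$. Let $n'$ be the largest multiple of $L_J$ not exceeding $n-L_J$, and let $\bar g_\ell$ be the mean of $g$ over the partition of $(0,n']$ into intervals of length $L_\ell$. By Lemma~\ref{lem:g}, some $\ell<J$ satisfies
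\[
\bar g_\ell-\bar g_{\ell+1}\le\frac{4\ln M}{\gamma J}.
\]
This $\ell$ depends only on public data. Put $L=L_\ell$.

To each interval $U=(u,u+K^2L]$ of partition $\ell+1$, attach the segment $(a,a+K^2L]$, where $a=u+L$. Cut the segment into rows $0,\dots,K-1$ of length $KL$. The $L$ positions preceding row $j$ form the interval $I_j=(u+jKL,\,u+jKL+L]$, which is one of the $K^2$ parts of $U$ in partition $\ell$.

Row $0$ starts from $s_a$. For $j\ge1$, the parties take the guess of Lemma~\ref{lem:guess} for $I_0,I_j,U$, run it through $I_j$, and start row $j$ from the result. The guesses and then the rows are simulated vertically, using $(K+1)L$ messages. The test is that each row starts in the state where the previous row ended. By induction on $j$, it passes exactly when all initial states are correct. It therefore fails with probability at most
\[
\sum_{j=1}^{K-1}\frac{g(I_0)+g(I_j)-2g(U)}{2\gamma}\le\frac K{2\gamma}\sum_{I}\bigl(g(I)-g(U)\bigr),
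\]
where $I$ ranges over the $K^2$ parts of $U$. The mean of this bound over $U$ is
\[
\frac{K^3}{2\gamma}(\bar g_\ell-\bar g_{\ell+1})=O(\zeta K^3\ln K).
\]

The vertical simulations cost at most $(1+1/K)n$ bits, and the positions outside the segments cost $O(K\sqrt n)$. The expected cost of the reruns is $O(n\zeta K^4\ln K)=o(n)$. By Markov's inequality, almost all protocols finish within a common budget of $(1+o(1))n$ bits. Let $\mathcal A_n$ consist of these protocols, stop the procedure at the budget, and apply Lemma~\ref{lem:long}.

A scheme that is reliable on $\mathcal A_n$ has vanishing average error on $\Pi_n(\eta,\F)$. For balanced $\F$, the upper bound thus follows from~\eqref{eq:budget} below.
\end{proof}

\section{Failure of All Coding Schemes for $n^\alpha$ States}\label{sec:converse}
The preceding proof found a time scale at which the state remembers almost nothing new. With $\alpha\log n$ bits, a state can remember something at every scale.

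\begin{theorem}\label{thm:converse}
Let $0<\Csh<1$ and $0<\alpha<1$. There is $\delta>0$, depending only on $\alpha$ and the channel, such that the following holds for all large $n$ and all $M\ge n^\alpha$. For some time-varying $\eta$ with $M$ states, every coding scheme with $N\le(1+\delta)n/\Csh$ has average error probability at least $\delta$ on $\Pi_n(\eta)$. This remains true if both parties see all channel outputs. If $M\ge n^{1+\alpha}$, then $\eta$ can be taken time-invariant.
\end{theorem}

\begin{corollary}
Let $0<\Csh<1$ and let $M=M_n$. The Shannon capacity is achievable for almost all protocols in $\Pi_n(\eta)$, for every sequence of possibly time-varying $M$-state functions $\eta$, if and only if $\log M=o(\log n)$.
\end{corollary}
Indeed, if the condition fails, then $M\ge n^\alpha$ infinitely often for some $\alpha>0$.

The proof of the theorem occupies the rest of this section. We construct $\eta$, show that a scheme operating at capacity must reveal almost all transcript bits in their natural order, and then show that this order wastes the channel. The last assertion of the theorem follows by adding $i\bmod n$ to the state. The unused values of the transmission functions then act only as private randomness, which can be fixed without increasing the average error.

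\subsection{The State-Advance Function}
Put $m=\lfloor\alpha\log n/100\rfloor$, $r=\lceil200/\alpha\rceil$ and $J=\lceil\log n\rceil+1$. Divide the positions into \emph{cells} of length $18m$, and group the cells into consecutively numbered \emph{frames} of $r$ cells. The \emph{label} of a frame is the string of $rm$ bits formed by Alice's last $m$ bits in each of its cells.

Let $\beta$ be an integer constant, chosen below. For $0\le\ell<J$ and $c\in\{0,1\}$, a frame is a \emph{mark of level $\ell$ and color $c$} if its label begins with $c\,0^{\ell+\beta}1$. For each $\ell$, group the frames into \emph{$\ell$-epochs} of $2^\ell$ consecutive frames. The state records the following, where ``current'' refers to the next position:
\begin{enumerate}
\item the bits produced so far in the current cell;
\item the bits of the preceding cell, unless that cell belongs to the current frame and the label still had the form $c\,0\cdots0$ at its end;
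\item the first bit of the current label and the location of the first $1$ after it, as far as they have appeared;
\item for each $\ell$, two ordered lists, containing the colors of the level-$\ell$ marks among the completed frames of the current and of the preceding $\ell$-epoch.
\end{enumerate}
If the lists would hold more than $\sigma J$ entries in total, the state becomes an absorbing symbol $\bot$. States that do not encode a record are also treated as $\bot$. The record can be updated from the time index and the new bit, so this defines $\eta$.

Choose $\sigma>0$ so small that the number of possible contents of the lists, at most $\binom{2J+\lfloor\sigma J\rfloor}{\lfloor\sigma J\rfloor}2^{\sigma J}$, is at most $n^{\alpha/2}$. The number of states needed is then $O(2^{36m}n^{\alpha/2}\log n)\le n^\alpha$.

From now on the $\psi_i$ are independent and uniform, so the transcript is uniform. At any time, the number of marks to be stored is a sum of independent indicators, one per frame, with mean at most $2^{-\beta}J$. It exceeds $\sigma J$ with probability at most $(e2^{-\beta}/\sigma)^{\sigma J}\le n^{-2}$ for a large enough $\beta$. Hence $\bot$ is reached with probability at most $1/n$.

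The next lemma says that a mark cannot be ruled out without substantial information about Bob's functions in the frame. It is proved in Appendix~\ref{app:marks}.

\begin{lemma}\label{lem:marks}
Let $n$ be large. Fix a complete frame, a state other than $\bot$ at its start, a level $\ell$ and a color $c$. Let $A$ and $B$ be the functions of Alice and Bob in the frame, and let $0\le\rho(B)\le2^m$. For all but a fraction $2^{-m^2}$ of the values of $A$,
\[
\E_B\bigl[\rho(B)\,\one\{\text{mark of level $\ell$ and color $c$}\}\bigr]\ge2^{-\ell-\beta-2}\bigl(\E_B\,\rho(B)-2^{-m}\bigr).
\]
\end{lemma}

\subsection{Opening and Closing Times}
If the theorem fails, then along a sequence $n\to\infty$ there are schemes with $N\Csh\le(1+o(1))n$ and average error $P_e=o(1)$. We derive a contradiction. Fix a constant $0<\epsilon\le1/(60r)$, to be specified at the end.

Let $\Psi^A,\Psi^B$ be the parties' functions, and let $V_t$ be the first $t$ channel outputs, in both directions. The likelihood of $V_t$ is the product of a function of $(\Psi^A,V_t)$, coming from Alice's uses, and a function of $(\Psi^B,V_t)$, coming from Bob's. Thus $\Psi^A$ and $\Psi^B$ are independent given $V_t$, and a use by one party does not change the posterior of the other. We call this the \emph{product property}.

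Put $C=\Csh\ln2$. Let $\iota_t\le C$ be the mutual information between the input and output of use $t$, given the realized value of $V_{t-1}$. Let $\lambda_i=I(\psi_i;V_N\mid\psi^{i-1},\tau_i)$. By the product property, $H(\tau_i\mid\psi^{i-1},V_N)$ is unchanged if we also condition on all functions of the party who does not own position $i$. That party estimates $\tau_i$ with error at most $P_e\le\frac12$, so this entropy is at most $h(P_e)$. The chain rule gives
\begin{equation}\label{eq:budget}
NC\ge\sum_t\E\iota_t=I(\psi^n;V_N)\ge n\bigl(\ln2-h(P_e)\bigr)+\sum_i\lambda_i .
\end{equation}
This derivation applies to any $\eta$ and any balanced $\F$, which proves the upper bounds used earlier. For the present schemes it gives
\begin{equation}\label{eq:small}
N\ge(1-o(1))n,\qquad\sum_i\lambda_i=o(n),\qquad\sum_t\E(C-\iota_t)=o(n).
\end{equation}

Let $\pi_i^t$ be the law of $\psi_i$ given $(\psi^{i-1},V_t)$, and let $q_i(t)=\Pr(\tau_i=1\mid\psi^{i-1},V_t)$. We define two times for position $i$, each infinite if it never occurs.
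\begin{itemize}
\item It \emph{opens} at the first time $a_i$ at which $|\pi_i^t\{\psi_i(s)=1\}-\frac12|>\epsilon$ for some state $s$. Let $\hat s_i$ be the first such state.
\item It \emph{closes} at the first time $b_i$ at which $\min(q_i(t),1-q_i(t))\le\epsilon$.
\end{itemize}
Clearly $a_i\le b_i$. By the product property, $\pi_i^t$ depends only on $V_t$ and the owner's earlier functions. Thus $\hat s_i$ is a guess of $s_{i-1}$ that can be made from $V_{a_i}$ and the owner's functions. Define
\[
\mathcal E_i=\{a_i<\infty,\ \hat s_i=s_{i-1}\ne\bot\},\qquad e_i=1-\Pr(\mathcal E_i).
\]
Finally, let $\xi_i(t)=\ln\bigl(2^{M-1}\Pr(\psi_i\mid\psi^{i-1},\tau_i,V_t)\bigr)$, evaluated at the realized functions, and let $\xi_i^*=\max_{0\le t\le N}\xi_i(t)\ge0$.

\begin{lemma}\label{lem:leak}
$\sum_ie_i=o(n)$ and $\sum_i\E\xi_i^*=o(n)$.
\end{lemma}
\begin{proof}
Condition on $\psi^{i-1}$. For $s\ne s_{i-1}$, the inequalities of Doob and Pinsker bound the probability that the martingale $\pi_i^t\{\psi_i(s)=1\}$ ever leaves $[\frac12-\epsilon,\frac12+\epsilon]$ by $I(\psi_i(s);V_N)/(2\epsilon^2)$. These bits are independent of each other and of $\tau_i$, so the sum of their mutual informations has mean at most $\lambda_i$. Also, $a_i=\infty$ implies $h(q_i(N))\ge h(\frac14)$. Hence
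\[
e_i\le\frac{\lambda_i}{2\epsilon^2}+\frac{h(P_e)}{h(1/4)}+\frac1n ,
\]
which proves the first claim.

Given $\psi^i$, the likelihood ratio $e^{-\xi_i(t)}=p(V_t|\psi^{i-1},\tau_i)/p(V_t|\psi^i)$ is a supermartingale starting at $1$. So $\xi_i(t)$ is a submartingale, and $\E\xi_i(N)=\lambda_i$. Put $\varphi(x)=x-1+e^{-x}\ge(x-1)^+$. Then $\E\varphi(\xi_i(T))\le\lambda_i$ for every stopping time $T\le N$, whence $\Pr(\xi_i^*\ge x)\le\lambda_i/\varphi(x)$ for $x>0$. After reaching level $x$, the process ends below $x-1$ with probability at most $1/e$. Thus also $\Pr(\xi_i^*\ge x)\le2\Pr(\xi_i(N)\ge x-1)$. Integrating the first bound over $[x_0,2]$ and the second over $[2,\infty)$ gives
\[
\E\xi_i^*\le x_0+2\lambda_i/\varphi(x_0)+2\lambda_i\qquad(0<x_0<2).
\]
Sum over $i$, use~\eqref{eq:small}, and let $x_0\to0$.
\end{proof}

\subsection{The Transcript Is Revealed in Order}
Given $V_t$ and all functions preceding a complete frame $f$, Bob's functions $B$ in that frame have density
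\[
G_f^t(B)=\prod_{i\in f,\ i\text{ even}}2^M\pi_i^t(\psi_i)
\]
with respect to the uniform law. Call $f$ \emph{fresh at time $t$} if $G_f^t\le2^m$ at the realized $B$. Call $f$ \emph{regular at time $t$} if its initial state is not $\bot$ and the realized $A$ satisfies Lemma~\ref{lem:marks}, for all levels and colors, with $\rho=G_f^t\one\{G_f^t\le2^m\}$. Call it \emph{regular} if this holds at all times.

The union of the exceptional sets of $A$ is determined by $V_N$ and the earlier functions, and has uniform measure at most $2J(N+1)2^{-m^2}=2^{-\Omega(m^2)}$. By data processing, $A$ lies in it with probability $O((I_f+1)/m^2)$, where $I_f$ is the mutual information between $A$ and $V_N$ given the earlier functions. We have $\sum_fI_f\le NC=O(n)$, and there are $\Theta(n/m)$ frames. So the expected fraction of irregular frames is $o(1)$.

Write $f(j)$ for the frame containing $j$. Call position $j$ \emph{good} if $\mathcal E_j$ holds and:
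\begin{enumerate}[(G1)]
\item $b_i\le a_j$ for every position $i$ of the other party whose bit is stored in items 1 and 2 of $s_{j-1}$;
\item if $j$ is odd, then $\Gamma_j<\frac12$, where $\Gamma_j$ is the sum of $1/(f(j)-f)$ over the regular frames $f<f(j)$ that are fresh at time $a_j$.
\end{enumerate}

\begin{lemma}\label{lem:good}
The expected number of positions that are not good is $o(n)$.
\end{lemma}
\begin{proof}
Let $j$ be odd; (G1) for even $j$ is symmetric. Condition on $\Psi^A$, on $a_j=t<\infty$ and on $V_t$. This determines $\hat s_j$, which we may assume is not $\bot$. The event $a_j=t$ depends only on $(\Psi^A,V_t)$, so $\Psi^B$ still has its posterior law given $V_t$. We expose Bob's functions in order and count first occurrences of events that contradict $\hat s_j$.

For (G1), consider Bob's positions $i$ stored in $\hat s_j$. Given $\psi^{i-1}$, the bit $\tau_i$ differs from the stored bit with probability at least $\epsilon\one\{b_i>t\}$. Any difference excludes $\mathcal E_j$. Summing over the position of the first difference and removing the conditioning gives
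\[
e_j\ge\epsilon\Pr\bigl(\mathcal E_j\text{ holds and (G1) fails}\bigr).
\]

For (G2), take $f<f(j)$, and put $k=f(j)-f$, $\ell=\lceil\log k\rceil$ and $p_f=2^{-\ell-\beta-2}$. Then $2^{-\beta-3}/k\le p_f\le1/k$. Since $k\le2^\ell$, the state $\hat s_j$ contains the list for the $\ell$-epoch of $f$. The functions preceding $f$ determine the number $u$ of earlier level-$\ell$ marks in this epoch. Choose a color different from entry $u+1$ of that list, or color $0$ if there is no such entry. Let $\mathcal D_f$ be the event that $f$ is a level-$\ell$ mark of this color. Entries are only appended to a list, so $\mathcal D_f$ excludes $\mathcal E_j$.

Under our conditioning, regularity at time $t$ is determined by the functions preceding $f$. When it holds, Lemma~\ref{lem:marks} gives, conditionally on these functions,
\[
\Pr(\mathcal D_f)\ge p_f\bigl(\Pr(f\text{ is fresh at time }t)-2^{-m}\bigr).
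\]
Multiply by the indicator that $f$ is regular at time $t$ and that no earlier $\mathcal D_{f'}$ occurred. Sum over $f$ and take expectations. None of the events $\mathcal D_{f'}$ occurs on $\mathcal E_j$, so
\[
e_j\ge2^{-\beta-3}\,\E[\one_{\mathcal E_j}\Gamma_j]-2^{-m}(1+\ln n).
\]
Markov's inequality and Lemma~\ref{lem:leak} finish the proof.
\end{proof}

We now pass from these conditions to a global order, by a covering argument of the kind used in testing sortedness~\cite{EKKRV}.

\begin{lemma}\label{lem:order}
There is a random set $\cP$ of positions, which is a union of pairs $\{2p-1,2p\}$, such that $\E(n-|\cP|)=o(n)$ and $b_i\le a_j$ for all $i<j$ in $\cP$.
\end{lemma}
\begin{proof}
Call a frame \emph{good} if it is complete and regular, its label has a $1$ among bits $2,\dots,m$, at most $m/10$ of its positions are not good, and the sum of $\xi_i^*$ over its positions is at most $m/10$. Frames have length $18rm$ with $r$ constant. By Lemmas~\ref{lem:leak} and~\ref{lem:good}, the expected fraction of frames that are not good is therefore $o(1)$.

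Call $2p-1$ and $2p$ \emph{paired} if both are good and their frame is good. Every cell of a good frame contains paired positions, and item 2 of the state is never omitted there. Applying (G1) to successive paired positions shows that
\begin{equation}\label{eq:run}
b_i\le a_j\quad\text{for paired $i<j$ in the same run of consecutive good frames.}
\end{equation}
Moreover, a good frame is fresh at time $t$ if none of its paired positions has opened by then. Indeed,
\[
\ln G_f^t=\sum_{i\in f,\ i\text{ even}}\Bigl[\ln\bigl(2\Pr(\tau_i|\psi^{i-1},V_t)\bigr)+\xi_i(t)\Bigr]\le9rm\cdot2\epsilon+\frac m{10}\ln2+\frac m{10}\le m\ln2 .
\]

Call $f$ \emph{very good} if, for every $k\ge1$, at most $k/10$ of the frames with indices in $[f,f+k-1]$ are not good. Greedily covering the other frames by disjoint violating intervals shows that they number at most ten times the frames that are not good. Let $\cP$ consist of the paired positions in very good frames. Then $\E(n-|\cP|)=o(n)$.

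Suppose that $i\in\cP$ and that some later paired position opens before $b_i$. Let $j$ be the smallest such position. By~\eqref{eq:run}, $j$ lies in a different run from $i$. It is odd, since otherwise $j-1$ would also qualify. By minimality, all good frames strictly between $f(i)$ and $f(j)$ are fresh at time $a_j$.

Put $k=f(j)-f(i)$. Among frames $f(i),\dots,f(j)-1$, at least one and at most $k/10$ are not good. Hence $k\ge10$, and at least $0.9k-1\ge0.8k$ good frames lie strictly between $f(i)$ and $f(j)$. This gives $\Gamma_j\ge0.8$, contradicting (G2).
\end{proof}

\subsection{Revealing the Transcript in Order Wastes the Channel}
When one party's transmissions happen to be very noisy, the other soon has nothing useful to send. We now make this precise.

\begin{proof}[Proof of Theorem~\ref{thm:converse}]
Since $\Csh<1$, the two output laws are not mutually singular. For some $\Lambda\ge1$, the set on which their likelihood ratio lies in $[1/\Lambda,\Lambda]$ thus has positive probability. Taking the minimum of the two densities on this set gives $\theta>0$ and a law $Q$, supported there, with $P_{Y|X=x}\ge\theta Q$ for both $x$. We may therefore regard each use as \emph{jammed} independently with probability $\theta$, in which case its output is drawn from $Q$. The parties do not observe which uses are jammed.

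Choose an integer $w$ with $wC/2\ge1+\ln8$. Then choose $\epsilon\le1/(60r)$ so that
\begin{equation}\label{eq:eps}
\epsilon<\Lambda^{-w}/4,\qquad\theta^{-w}\bigl(h(\epsilon)+6\epsilon\bigr)<1/(2w).
\end{equation}

Form $N_w=\lfloor N/w\rfloor$ consecutive windows $(t_0,t_1]$ of $w$ uses. In each window, designate as \emph{sender} a party who has at least $w/2$ uses, and let $Z$ be the event that all uses of the other party are jammed. This event is independent of $(\psi^n,V_{t_0})$, and
\begin{equation}\label{eq:jam}
\E[X\mid Z]\le\theta^{-w}\E X\qquad\text{for every random variable }X\ge0.
\end{equation}
Define
\[
\Delta_i=d\bigl(q_i(t_1)\|q_i(t_0)\bigr),\qquad\Delta'_i=D\bigl(\pi_i^{t_1}\|\pi_i^{t_0}\bigr)-\Delta_i\ge0 .
\]
Conditioning on $Z$ leaves the sender's factor in the likelihood unchanged, and hence also the sender's posterior. Under this conditioning, expand the mutual information between the sender's functions and $V_{t_1}$, given $V_{t_0}$, by uses and by positions:
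\begin{equation}\label{eq:window}
\sum_t\E[\iota_t\mid Z]=\sum_i\E[\Delta_i+\Delta'_i\mid Z].
\end{equation}
Here $t$ ranges over the sender's uses in the window, and $i$ over all of the sender's positions.

Sum~\eqref{eq:window} over the windows. By~\eqref{eq:small} and~\eqref{eq:jam}, the left side is at least $N_wwC/2-o(n)$. By the chain rule, the means $\E\Delta'_i$ sum over windows to at most $\lambda_i$, so the terms $\Delta'_i$ contribute $o(n)$. We split the terms $\Delta_i$ into four cases.

\emph{1) Already closed: $b_i\le t_0$.} The conditional mean of $\Delta_i$ given $(\psi^{i-1},V_{t_0})$ is the expected decrease of the supermartingale $h(q_i(t))$ in the window. After time $b_i$, these decreases total at most $h(\epsilon)$ in expectation. The contribution is at most $\theta^{-w}h(\epsilon)n$.

\emph{2) Not yet opened: $a_i>t_1$.} Here $\Delta_i\le6(q_i(t_1)-q_i(t_0))^2$. Let $\chi(q)=(q-\frac12)^2$ for $|q-\frac12|\le\epsilon$, continued by its tangents. It is convex, with $0\le\chi\le\epsilon$ on $[0,1]$. The quantity $\chi(y)-\chi(x)-\chi'(x)(y-x)$ is nonnegative, and equals $(y-x)^2$ in the quadratic region. Its means along the martingale $q_i$ telescope to at most $\epsilon$. The contribution is at most $6\theta^{-w}\epsilon n$.

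\emph{3) Opening: $t_0<a_i\le t_1$.} Here $\Delta_i\le\ln4$. On $Z$, at most one of the sender's positions in $\cP$ opens in the window. To see this, suppose that two do. By Lemma~\ref{lem:order}, a position $l\in\cP$ of the other party between them both opens and closes in the window. But the odds of $q_l$ start in $[\frac13,3]$ and, on $Z$, change by a factor of at most $\Lambda^w$. So $\min(q_l,1-q_l)\ge\Lambda^{-w}/4>\epsilon$ throughout the window, a contradiction. Each position outside $\cP$ opens at most once. The contribution is at most $N_w\ln4+o(n)$.

\emph{4) In progress: $a_i\le t_0<b_i$.} This event is determined by $(\psi^{i-1},V_{t_0})$, which is independent of $Z$. The term therefore equals the unconditional mean $\E[\omega_i\one\{a_i\le t_0<b_i\}]$, where $\omega_i$ is the mean of $\Delta_i$ given $(\psi^{i-1},V_{t_0})$ under $\Pr(\cdot\mid Z)$. As a mutual information with one bit, $\omega_i\le\ln2$. By Lemma~\ref{lem:order}, at most one position of $\cP$ is in progress at time $t_0$. Positions in $\cP$ thus contribute at most $N_w\ln2$.

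For the other positions, let $\Omega_i$ be the sum over all windows of $\E[\Delta_i\mid\psi^{i-1},V_{t_0}]$. The $\omega_i$ sum to at most $\theta^{-w}\Omega_i$. Every tail of the sum $\Omega_i$ has conditional mean at most $\ln2$, so $\E\Omega_i^2\le2(\ln2)^2\le1$. By Cauchy--Schwarz,
\[
\sum_i\E[\Omega_i\one\{i\notin\cP\}]\le\sqrt{n\,\E(n-|\cP|)}=o(n).
\]

Adding the four cases gives
\[
N_w\,wC/2\le N_w\ln8+\theta^{-w}\bigl(h(\epsilon)+6\epsilon\bigr)n+o(n).
\]
By the choice of $w$ and~\eqref{eq:eps}, $N_w\le n/(2w)+o(n)$. This contradicts $N\ge(1-o(1))n$.
\end{proof}

\section{Concluding Remarks}\label{sec:end}
For almost all protocols, $o(\log n)$ bits of memory cost nothing in rate, whatever the state-advance function, while a suitable time-varying function with $\alpha\log n$ bits forces a loss. For time-invariant functions the results determine the threshold only up to the constant in front of $\log n$. The range between $n^{o(1)}$ and $n^{1+o(1)}$ states remains open there, because our construction needs a clock to discard old marks.

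The converse uses the predetermined order of speakers in an essential way, and we have not estimated its constant $\delta$. The coding schemes are not claimed to be computationally efficient.

\appendices
\section{Proof of Lemma~\ref{lem:long}}\label{app:long}
\begin{proof}
We use the tree codes and the backtracking of Schulman~\cite{Sch96}. Suppose that the procedure has $T$ rounds of two messages, and extend it by zero messages. Fix $0<\kappa<\frac12$ and run $T'=\lceil(1+\kappa)T\rceil$ rounds.

In each round, Alice and then Bob choose an \emph{action}, which is either a $K$-bit message or the symbol $\leftarrow$. The actions define a word of message pairs. If either action is $\leftarrow$, the last pair is deleted, if there is one. Otherwise the new pair is appended. Each party computes this word from its own actions and its current estimate of the other's. It sends $\leftarrow$ if one of its own messages in the word violates the procedure, and the next prescribed message otherwise. Bob answers an estimated $\leftarrow$ with $\leftarrow$.

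Define the potential of a word as the length of its longest correct prefix minus the number of remaining pairs. It changes by at most one per round, and increases by one in every round in which both estimates are correct.

Embed the actions in an additive subgroup of size $2^{K+1}$ of $\mathbb F_q$, where $\log q=\lceil(K+3)/(1-\kappa)\rceil$. Encode a party's actions $x_1,x_2,\dots$ as $y_t=\sum_{u\le t}c_{t-u}x_u$, with independent uniform coefficients. If $x_1\ne0$, then $(y_1,\dots,y_l)$ is uniform. It has weight at most $\kappa l$ with probability at most $2^lq^{-(1-\kappa)l}\le2^{-(K+2)l}$. There are fewer than $2^{(K+1)l}$ such inputs in the subgroup, so the union bound over all $l$ is less than one. We can therefore fix coefficients for which action sequences first differing at $u$ have encodings that differ in more than a fraction $\kappa$ of every interval $[u,t]$.

Each $y_t$ is sent with a block code of rate $\Csh-o(1)$ and maximal error probability $o(1)$. The number $E$ of wrongly decoded symbols has mean $o(T)$, uniformly over the inputs. The receiver estimates the whole action sequence by minimum Hamming distance. If its estimate of the first $t$ actions first errs at $u$, then at least a fraction $\kappa/2$ of the symbols in $[u,t]$ were wrong. By a greedy covering, at most $2E/\kappa$ rounds use a wrong estimate. Each final estimate is also correct outside a suffix of at most $2E/\kappa$ rounds.

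Each party's final word thus has potential at least $T'-8E/\kappa$. By Markov's inequality this is at least $T$ with probability $1-o(1)$. The number of channel uses is $(1+o(1))\frac{1+\kappa}{1-\kappa}\,n/\Csh$, and $\kappa$ is arbitrary.
\end{proof}

\section{Proof of Lemma~\ref{lem:marks}}\label{app:marks}
\begin{proof}
We use the high-moment method familiar from two-source extractors~\cite{Raz}. Run the first cell from the given state. Run each later cell from the state it would start in if the label so far were $c\,0\cdots0$. By the exception in item 2, this state does not depend on the other bits of the earlier cells. The label of this modified run begins with $c\,0^{\ell+\beta}1$ exactly when the true label does. In the modified run, each cell depends only on its own functions, and distinct prefixes within a cell lead to distinct states.

Put $z=\ell+\beta+2$. The indicator of the mark is $2^{-z}\sum_{T\subseteq[z]}\pm\chi_T(A,B)$, where $\chi_T$ is the $\pm1$ parity of the label bits in $T$, and the empty set contributes $1$. For nonempty $T$ meeting $k$ cells, put $X_T(A)=\E_B[\rho\chi_T]$. With independent uniform $B_1,\dots,B_{2m}$,
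\[
\E_AX_T^{2m}\le2^{2m^2}\,\E_{B_1,\dots,B_{2m}}\Bigl|\E_A\prod_{l=1}^{2m}\chi_T(A,B_l)\Bigr| .
\]
The expectation on the right factors over the cells.

In a cell met by $T$, consider the last position of $T$, and condition on Alice's earlier functions. If one of the $2m$ runs is alone in its state, its next bit is uniform and independent of the others, so the product has conditional mean zero. The factor of this cell is therefore at most the probability that no run is alone.

Every label bit is preceded in its cell by at least $8m$ bits of Bob. For fixed $A$, the first $8m$ of these form independent uniform strings in the $2m$ runs. If no run is alone, these strings take at most $m$ values, which has probability at most $m^{2m}2^{-8m^2}$. Hence
\[
\|X_T\|_{2m}\le2^m\bigl(m2^{-4m}\bigr)^k .
\]
At most $\binom rk2^{mk}$ sets $T$ meet $k$ cells. By Minkowski's inequality, for large $n$,
\[
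\Bigl\|\sum_{T\ne\emptyset}\pm X_T\Bigr\|_{2m}\le2^m\bigl[(1+m2^{-3m})^r-1\bigr]\le2rm\,2^{-2m}.
\]
By Markov's inequality, this sum exceeds $2^{-m}$ in absolute value with probability at most $(2rm2^{-m})^{2m}\le2^{-m^2}$.
\end{proof}

\end{document}
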